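# THE PRICE OF HOMOGENEITY: SMALL-NOISE RECONSTRUCTION LOSS OF MAGNITUDE-PRESERVING AUTOENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A homogeneous autoencoder (HAE) stores the Euclidean magnitude of an observation and encodes its direction without seeing that magnitude. We determine what this restriction can cost for data near an $m$-dimensional manifold in $\mathbb R^D$. We study squared reconstruction loss in the limit of small Gaussian noise with position-dependent covariance. Autoencoders are required to be asymptotically affine at the scale of the noise, as every fixed smooth pair is. For $m<\ell$ and $\ell+s<D$, compare the best HAE with $\ell+s$ latent coordinates to the best standard autoencoder with $\ell$. The worst-case ratio of their losses is infinite for $s\le2$, and for $s\ge3$ it is exactly
$$\frac{D-\ell-s}{D-\ell-1}\Big(1+\frac{\ell-m}{s-2}\Big).$$
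Matching the standard autoencoder can therefore take about $\sqrt{(\ell-m)D}$ spare coordinates when $D$ is large. This remains true when the clean data have a Pareto radius independent of their direction. If each ray carries at most $N$ pairs of tangent space and covariance, the worst-case ratio to a radius-preserving autoencoder of the same fixed latent dimension has order $N$, and it equals $N$ at $\ell=m\ge2$. Under isotropic noise there is no leading-order cost once $\ell>m$. The proofs reduce the nonlinear problem to one linear sketching problem per ray, where known results on the randomised SVD and strong polarisation apply.

## 1 INTRODUCTION

Rainfall fields, insurance losses and asset returns are often analysed through their size and their shape. A representation intended for such data should keep the size readable. The Homogeneous Autoencoder (HAE) of Anonymous (2026) does so with an encoder $f(x)=r(x)\,e(\theta(x))$, where $r(x)$ is the magnitude and $\theta(x)$ the direction. This form preserves tail indices and radial–angular independence.

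That paper gives two reasons to expect the constraint to be cheap. Its Proposition 8 embeds compact parts of an $m$-dimensional data manifold using $2m+2$ latent coordinates, however large the ambient dimension $D$ is. Its experiments find reconstruction errors close to those of standard autoencoders of equal latent dimension. Real observations lie only near a manifold, however, and surplus latent coordinates are then spent on the residual variation. The paper notes that its radial identities survive such noise and leaves the effect on performance to future work.

We compute this effect to leading order in the noise level, for Gaussian noise and for autoencoders that do not bend at the scale of the noise (§2). The mechanism is simple. A standard encoder can choose which residual directions to keep at each point. A homogeneous encoder must make one choice for a whole ray, although its decoder knows the magnitude and can adapt to it. Theorem 4 turns this observation into an exact formula for the optimal loss (§3).

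The formula shows how far the evidence for HAE can be strengthened into a guarantee. To stay within a constant factor of a standard autoencoder of latent dimension $\ell>m$, three spare coordinates are necessary and sufficient, and we find the best constant for every number of them (Theorem 7). The number needed to match the standard autoencoder grows like $\sqrt D$, so the dimension-free embedding bound has no analogue for this loss (Corollary 8). We then bound the cost by the number of local geometries on a ray (§5) and show that conditioning on large observations need not reduce it (§6). The linear-algebraic ingredients are known and are credited in §7.

## 2 PRELIMINARIES

**Setup and notation.** Throughout, $r(x)=\|x\|$ is the Euclidean norm and $\theta(x)=x/r(x)$. Write $\Pi_V$ for orthogonal projection onto $V$, $V\ominus F$ for $V\cap F^\perp$ and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The data manifold $\mathcal M\subset\mathbb R^D\setminus\{0\}$ is smooth, embedded and of dimension $1\le m<D$. It need not be connected or compact. Its tangent space at $x$ is $T_x$.

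**Definition 1 (Near-manifold model).** A *model* consists of a random point $X$ with a density on $\mathcal M$ and a continuous field $\Sigma$ of positive-definite $D\times D$ matrices on $\mathcal M$, with $\mathbb E[\|X\|^2+\operatorname{tr}\Sigma(X)]<\infty$. The observation at noise level $\sigma$ is
$$Y_\sigma=X+\sigma\varepsilon,\qquad \varepsilon=\Sigma(X)^{1/2}Z,$$
where $Z$ is standard normal and independent of $X$. The model is *conic* if $\lambda\mathcal M=\mathcal M$ for all $\lambda>0$. Put $\Theta=\theta(X)$, and let $P_\xi$ be the law of $X$ given $\Theta=\xi$.

**Definition 2 (Autoencoder classes).** A *standard* autoencoder is a pair of Borel maps $f:\mathbb R^D\to\mathbb R^\ell$ and $h:\mathbb R^\ell\to\mathbb R^D$. It is *radius-preserving* if both maps preserve the norm. It is *homogeneous* if, in addition, $f(x)=r(x)\,e(\theta(x))$ for some $e$. We abbreviate these classes to std, rad and hom.

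The second class contains the baseline called AE + radius by Anonymous (2026), and the third contains HAE.

**Some regularity is necessary.** At any fixed $\sigma$ and $\ell\ge2$, a sufficiently fine quantiser makes the loss arbitrarily small in all three classes. We exclude codes that resolve the noise in this way.

**Definition 3 (Admissible family).** Given autoencoders $(f_\sigma,h_\sigma)_{\sigma>0}$, put $g_\sigma=h_\sigma\circ f_\sigma$ and
$$\omega_\sigma(x,K)=\frac1\sigma\sup_{\|w\|\le K\sigma}\|g_\sigma(x+w)-g_\sigma(x)-dg_\sigma(x)w\|.$$
Set $\omega_\sigma(x,K)=\infty$ unless $f_\sigma$ is differentiable at $x$ and $h_\sigma$ at $f_\sigma(x)$. The family is *admissible* if $\omega_\sigma(X,K)\to0$ in probability as $\sigma\to0$, for every $K$.

Every fixed pair that is almost surely differentiable at the data is admissible. So is every smooth family whose round trip has second derivatives of size $o(1/\sigma)$, locally uniformly away from the origin. Neither a Lipschitz bound nor exact reconstruction of $\mathcal M$ is assumed. The *optimal loss* of a class is
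$$\mathcal L_\bullet(\ell)=\inf\ \liminf_{\sigma\to0}\ \sigma^{-2}\,\mathbb E\|g_\sigma(Y_\sigma)-Y_\sigma\|^2,\tag{2.1}$$
where the infimum runs over admissible families in that class with latent dimension $\ell$.

## 3 OPTIMAL RECONSTRUCTION LOSS

**Discarded directions.** Near a data point, the encoder discards a subspace $W$ of dimension $D-\ell$. The linearised reconstruction error must be the identity on $W$, and it should vanish along the manifold. This leads to the local cost
$$c(x,W)=\inf\big\{\operatorname{tr}(A\Sigma(x)A^\top):\ A|_W=\mathrm{Id},\ A|_{T_x}=0\big\},\tag{3.1}$$
which is infinite when $W\cap T_x\ne\{0\}$. The three classes differ only in how $W$ may depend on $x$.

**Theorem 4 (Optimal loss, proof in Appendices A.1–A.3).** *For every model and $\max\{m,2\}\le\ell<D$,*
$$\mathcal L_{\rm std}(\ell)=\mathbb E\min_Wc(X,W),\qquad \mathcal L_{\rm rad}(\ell)=\mathbb E\min_{W\perp X}c(X,W),$$
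$$\mathcal L_{\rm hom}(\ell)=\mathbb E\min_{W\perp\Theta}\int c(x,W)\,dP_\Theta(x),$$
*where $\dim W=D-\ell$ and infinite values are allowed. The first minimum is the sum of the $D-\ell$ smallest eigenvalues of $\Sigma(X)$ compressed to $T_X^\perp$, and it is attained by a subspace of $T_X^\perp$. The value $\mathcal L_{\rm hom}$ is unchanged if both maps must be continuous and the decoder must be homogeneous at large radii.*

By the last sentence, our upper bounds hold within the functional form of HAE. On a conic model $x\in T_x$, so $\mathcal L_{\rm rad}=\mathcal L_{\rm std}$ and any gap is due to homogeneity alone.

**What the direction reveals.** A ray may meet $\mathcal M$ infinitely often. The direction nevertheless determines the tangent space up to one dimension.

**Lemma 5 (Tangent spaces along a ray, proof in Appendix A.4).** *In every model, for almost every direction $\xi$ under the law of $\Theta$, there is a subspace $H_\xi$ with $T_x+\mathbb Rx=H_\xi$ for $P_\xi$-almost every $x$.*

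No such statement holds for the covariance.

**Example 6 (Twisted ribbon).** Let $D=3$, $m=1$ and $\ell=2$, with $X$ on a ray. Let the noise have variance one along the ray and principal variances $a^2\ge b^2$ across it. Suppose the transverse axes turn with the radius, through an angle that is uniform modulo $\pi$ under the radial law. Discarding a unit transverse vector $w$ costs $1/(w^\top\Sigma^{-1}w)$. Hence
$$\mathcal L_{\rm std}=\mathcal L_{\rm rad}=b^2,\qquad \mathcal L_{\rm hom}=\frac1\pi\int_0^\pi\frac{dt}{a^{-2}\cos^2t+b^{-2}\sin^2t}=ab.$$
Homogeneity replaces the smaller variance by the geometric mean of the two.

## 4 SPARE LATENT COORDINATES

The natural remedy for Example 6 is to give HAE $s$ more coordinates than its competitor. For $j\in\{0,1\}$ define
$$\kappa_j=\frac{D-\ell-s}{D-\ell-j}\Big(1+\frac{\ell-m}{s-j-1}\Big)\quad\text{if }s\ge j+2,\qquad \kappa_j=\infty\quad\text{otherwise}.\tag{4.1}$$

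**Theorem 7 (Exact worst-case ratio, proof in Appendix B).** *Let $1\le m<\ell$, $s\ge0$ and $\ell+s<D$. Then*
$$\sup_{\text{all models}}\frac{\mathcal L_{\rm hom}(\ell+s)}{\mathcal L_{\rm std}(\ell)}=\kappa_1,\qquad \sup_{\text{conic models}}\frac{\mathcal L_{\rm hom}(\ell+s)}{\mathcal L_{\rm std}(\ell)}=\kappa_0.$$

The first supremum is approached on concentric spheres and the second on a linear subspace. These manifolds have homogeneous radius-preserving embeddings with $m+1$ and $m$ coordinates respectively, so the obstruction is not topological. Rearranging $\kappa_j\le1$ gives the following.

**Corollary 8 (Latent dimension needed to match).** *Under the assumptions of Theorem 7, $\mathcal L_{\rm hom}(\ell+s)\le\mathcal L_{\rm std}(\ell)$ holds for every model if and only if*
$$s\ge3\quad\text{and}\quad(s-1)(s-2)\ge(\ell-m)(D-\ell-s).$$
*It holds for every conic model if and only if $s(s-1)\ge(\ell-m)(D-\ell-s)$. For fixed $m$ and $\ell$, the least such $s$ is asymptotic to $\sqrt{(\ell-m)D}$ in both cases.*

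For a curve in $\mathbb R^{195}$, four HAE coordinates suffice for an embedding of compact parts. Guaranteeing the loss of a two-coordinate standard autoencoder takes seventeen.

## 5 RAYS WITH FEW LOCAL GEOMETRIES

Say that a model has *multiplicity at most $N$* if the pair $(T_x,\Sigma(x))$ takes at most $N$ values under almost every $P_\xi$. This holds whenever each ray meets $\mathcal M$ at most $N$ times. To isolate homogeneity, we now compare with radius-preserving autoencoders. Let $\mathcal P_s(N)$ be the supremum of $\mathcal L_{\rm hom}(\ell+s)/\mathcal L_{\rm rad}(\ell)$ over models of multiplicity at most $N$ with $\mathcal L_{\rm rad}(\ell)<\infty$.

**Theorem 9 (Dependence on multiplicity, proof in Appendices C.1–C.3).** *Let $\ell\ge\max\{m,2\}$ and $\ell+s<D$. There are absolute constants $C_0,C_1>0$ such that the following hold.*

*(a) For $s=0$, $N\le\mathcal P_0(N)\le C_1\ell N$. If $\ell\in\{2,m,D-1\}$, then $\mathcal P_0(N)=N$.*

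*(b) For $s=1$ and $\ell>m$, $C_0(1+\log N)\le\mathcal P_1(N)\le C_1\ell(1+\log N)$.*

*(c) For $s\ge2$, every model satisfies $\mathcal L_{\rm hom}(\ell+s)\le\big(1+\frac{\ell-1}{s-1}\big)\mathcal L_{\rm rad}(\ell)$, whatever its multiplicity.*

**Isotropic noise.** When the covariance is the identity, only the tangent spaces can disagree, and by Lemma 5 one extra coordinate absorbs the disagreement. Let $\phi(x)\in[0,\pi/2]$ be the angle between $x$ and $T_x$.

**Proposition 10 (Isotropic noise, proof in Appendix C.4).** *Let $\Sigma=\mathrm{Id}$. For $m<\ell<D$, all three optimal losses equal $D-\ell$. For $m\ge2$,*
$$\mathcal L_{\rm std}(m)=D-m,\qquad \mathcal L_{\rm rad}(m)=D-m-1+\mathbb E\sec^2\phi(X),$$
*and multiplicity at most $N$ implies*
$$\mathcal L_{\rm hom}(m)\le D-m-1+N\,\mathbb E\sec^2\phi(X).$$
*For every $N$ and $D>m\ge2$, some model attains equality with both sides finite.*

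On a compact surface without boundary, $\cos\phi$ is Lipschitz and vanishes at a point of largest radius, so $\sec^2\phi$ is not integrable. For a density bounded below on such a surface, preserving magnitude at $\ell=2$ therefore already costs an unbounded factor.

## 6 CONSEQUENCES FOR EXTREME-VALUE ANALYSIS

HAE is designed for data whose radius and direction become independent in the tail. Exact independence in the clean data does not remove the cost, because the shape of the residual variation may still change with magnitude.

**Proposition 11 (Cost above a threshold, proof in Appendix D).**

*(a) If the model is conic and $\Sigma(\lambda x)$ is a scalar multiple of $\Sigma(x)$ for all $x$ and $\lambda>0$, the three optimal losses agree for $\max\{m,2\}\le\ell<D$.*

*(b) Under the assumptions of Theorem 7, let $\alpha>2$ and $\kappa<\kappa_0$. There is a model on a punctured linear subspace in which $r(X)$ is Pareto of index $\alpha$ on $[1,\infty)$, $\Theta$ is uniform and independent of $r(X)$, and $\Sigma$ is smooth with constant eigenvalues, such that*
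$$\mathcal L_{\rm hom}(\ell+s)\ge\kappa\,\mathcal L_{\rm rad}(\ell)$$
*after conditioning on $r(X)>u$, for every $u\ge1$. One fixed pair, smooth near $\mathcal M$, attains $\mathcal L_{\rm rad}(\ell)$ for all $u$.*

## 7 RELATED WORK

**Manifold learning and autoencoders.** Anonymous (2026) introduced HAE and proved the embedding and tail-transport results recalled in §1. We know of no earlier bound comparing its near-manifold loss with that of a standard autoencoder. Kvalheim & Sontag (2024) show that $m$ coordinates reconstruct noiseless data outside a set of small measure. Our construction similarly avoids topology by using many charts, as do Schonsheck et al. (2019). The standard case of Theorem 4 is a limiting form of local PCA (Kambhatla & Leen, 1997), and small-noise Jacobian expansions are classical (Bishop, 1995; Alain & Bengio, 2014). A magnitude known only to the decoder is side information in the sense of Wyner & Ziv (1976). Zamir (1996) bounds the resulting loss in bits, whereas we count coordinates.

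**Randomised low-rank approximation.** Halko et al. (2011) proved the oversampling bound for Gaussian sketches, and Witten & Candès (2015) used two-level spectra as worst cases. Epperly & Webber (2026) obtained the sharp Frobenius constant and proved that rotation-invariant sketches are minimax. The constant (4.1) is theirs after a change of parameters, and Appendix B repeats their type of rotation average. Sharing one sketch across a family appears in Yu & Sapiro (2011) and Kressner & Lam (2024). What is new in Theorem 7 is that this linear minimax problem governs nonlinear homogeneous autoencoders on arbitrary smooth manifolds, with a loss of exactly one dimension.

**Polarisation.** Ambrus et al. (2013) proved the planar strong polarisation inequality, and Martínez & Ortega-Moreno (2026) proved it in all dimensions. We use the weighted version of Galicer et al. (2026). The equally spaced lines in our lower bounds are the extremisers that Martínez & Ortega-Moreno attribute to Ball and Frenkel.

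## 8 DISCUSSION

Within the regime studied here, homogeneity is free for isotropic noise above the intrinsic dimension, and for noise whose shape is constant along the rays of a cone. These cases are consistent with the reported accuracy of HAE. When the shape changes with magnitude, the cost at equal latent dimension can be arbitrarily large, and Theorem 7 gives the best guarantee that spare coordinates can buy.

**Limitations.** The results concern Euclidean magnitude, Gaussian noise and the leading term as $\sigma\to0$ with the model fixed. Admissibility can fail for a ReLU network whose kinks contain a positive fraction of the clean data. The upper bounds do not control network size or training. The worst cases are constructed, and we do not claim that physical data approach them.

**Outlook.** Theorem 9(a) leaves a gap of order $\ell$ outside its three exact cases. We do not know whether $\mathcal P_0(N)=N$ at every latent dimension.

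## REFERENCES

G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *Journal of Machine Learning Research*, 15, 2014.

G. Ambrus, K. Ball and T. Erdélyi. Chebyshev constants for the unit circle. *Bulletin of the London Mathematical Society*, 45, 2013.

Anonymous. Homogeneous autoencoders: Magnitude-preserving representation learning. arXiv:2612.34479, 2026.

C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 7, 1995.

L. D. Brown and R. Purves. Measurable selections of extrema. *Annals of Statistics*, 1, 1973.

E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

D. Galicer, O. Ortega-Moreno and D. Pinasco. Strong polarization and entropy. arXiv:2606.02567, 2026.

N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

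N. Kambhatla and T. K. Leen. Dimension reduction by local principal component analysis. *Neural Computation*, 9, 1997.

D. Kressner and H. Y. Lam. Randomized low-rank approximation of parameter-dependent matrices. *Numerical Linear Algebra with Applications*, 31, 2024.

M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? *Transactions on Machine Learning Research*, 2024.

Á. D. Martínez and O. Ortega-Moreno. Polarization problems and Coxeter systems. arXiv:2605.28744, 2026.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

S. Schonsheck, J. Chen and R. Lai. Chart auto-encoders for manifold structured data. Preprint, 2019.

R. Witten and E. Candès. Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds. *Algorithmica*, 72, 2015.

A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 22, 1976.

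G. Yu and G. Sapiro. Statistical compressed sensing of Gaussian mixture models. *IEEE Transactions on Signal Processing*, 59, 2011.

R. Zamir. The rate loss in the Wyner–Ziv problem. *IEEE Transactions on Information Theory*, 42, 1996.

## A OPTIMAL RECONSTRUCTION LOSS

### A.1 THE LOCAL COST

If $W\cap T_x=\{0\}$, then (3.1) minimises a strictly convex quadratic over a nonempty affine space. It has a unique minimiser $A(x,W)$, continuous on this set of pairs. Replacing $A$ by $\Pi_WA$ preserves the constraints and does not raise the cost, so $A(x,W)$ is a projection onto $W$. Bounded cost bounds $A$, and the constraints pass to limits. Hence $c$ is lower semicontinuous.

A feasible $A$ has at least $D-\ell$ singular values that are at least one, and it vanishes on $T_x$. Thus $A^\top A\succeq\Pi_U$ for some $U\subset T_x^\perp$ of dimension $D-\ell$. By Ky Fan's minimum principle, the cost is at least the eigenvalue sum in Theorem 4. Orthogonal projection onto the corresponding eigenspace attains it.

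### A.2 THE LOWER BOUND IN THEOREM 4

Take an admissible family and a sequence $\sigma_n\to0$ along which the normalised loss tends to its lower limit, which we may assume finite. After passing to a subsequence, almost surely $\omega_n(X,K)\to0$ for every $K$. Let $\lambda_n(x)$ be the normalised loss given $X=x$, and put
$$b_n(x)=\frac{x-g_n(x)}{\sigma_n},\qquad A_n(x)=\mathrm{Id}-dg_n(x),$$
with $A_n=0$ where the derivative does not exist.

**Linearisation.** Let $\beta_K=\mathbb E[Z_1^2;\|Z\|\le K]$. Then $\beta_K\le\mathbb P(\|Z\|\le K)$ and $\beta_K\uparrow1$. Restricting to $\|Z\|\le K$ and using symmetry and Minkowski's inequality gives
$$\lambda_n(x)^{1/2}\ge\beta_K^{1/2}\big(\|b_n\|^2+\operatorname{tr}(A_n\Sigma A_n^\top)\big)^{1/2}-\omega_n\big(x,K\|\Sigma(x)^{1/2}\|\big).\tag{A.1}$$
Since $\mathbb E\lambda_n(X)$ is bounded, $b_n(X)$ and $A_n(X)$ are bounded in probability.

**The error vanishes along the manifold.** Fix a chart $\varphi$, a coordinate vector $e_i$ and $K>0$. Work on the event that $X=\varphi(U)$ lies in the chart, and put $X'=\varphi(U+K\sigma_ne_i)$. This is defined except on an event of vanishing probability. Admissibility gives
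$$b_n(X')-b_n(X)=KA_n(X)\,\partial_i\varphi(U)+o_{\mathbb P}(1).$$
Translation is continuous in $L^1$, so the laws of $X'$ and $X$ on this event differ by $o(1)$ in total variation. Therefore, for $t>0$,
$$\limsup_n\mathbb P\big(\|A_n(X)\partial_i\varphi(U)\|>3t/K\big)\le2\limsup_n\mathbb P(\|b_n(X)\|>t).$$
Take $K=t^2$ and let $t\to\infty$. Using countably many charts, we obtain $A_n(X)\Pi_{T_X}\to0$ in probability. Pass to a subsequence along which this holds almost surely.

**Kernels.** Where both maps are differentiable, $\ker df_n(x)$ has dimension at least $D-\ell$, and $A_n(x)$ is the identity on it. For a radius-preserving encoder, differentiating $\|f_n(x)\|^2=\|x\|^2$ shows that this kernel is orthogonal to $x$. For a homogeneous encoder, also $df_n(x)=df_n(\theta(x))$.

In the homogeneous case, fix $\xi$ such that the almost sure statements above hold under $P_\xi$. For large $n$, choose $W_n\subset\ker df_n(\xi)$ of dimension $D-\ell$. Choose a subsequence, depending on $\xi$, along which $\int\lambda_n\,dP_\xi$ tends to its lower limit and $W_n\to W\subset\xi^\perp$.

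For $P_\xi$-almost every $x$, each limit point of $A_n(x)$ along this subsequence is feasible for $c(x,W)$. Letting $n\to\infty$ and then $K\to\infty$ in (A.1) gives $\liminf\lambda_n(x)\ge c(x,W)$ along it. By Fatou's lemma,
$$\liminf_n\int\lambda_n\,dP_\xi\ge\min_{W\perp\xi}\int c(x,W)\,dP_\xi(x).$$
A second application, over $\xi$, proves the lower bound. For the other classes, run the same argument at each $x$ with a point mass in place of $P_\xi$, omitting orthogonality in the standard case. □

### A.3 THE UPPER BOUND IN THEOREM 4

Let $\Lambda<\infty$ be the right-hand side for the class in question. A Borel function that is lower semicontinuous in a variable ranging over a compact metric space has a Borel selection of minimisers in that variable (Brown & Purves, 1973). Choose minimisers $W(x)$, depending only on $\theta(x)$ in the homogeneous case. Put $A(x)=A(x,W(x))$, so that $\mathbb E\|A(X)\varepsilon\|^2=\Lambda$.

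**Boxes.** Fix an integer $J$. By Lusin's theorem, there is a compact $\mathcal K\subset\mathcal M$ on which $W$ and $A$ are continuous, with
$$\mathbb E[(1+\|X\|)^2;X\notin\mathcal K]\le J^{-3}.$$
Tile $\mathbb R^D\times\mathbb R$ by half-open cubes of side $J\sigma$. Call $x$ *central* if $(\theta(x),r(x))$ is at least $\sqrt J\sigma$ from every cube boundary. By averaging over translations, we can choose the tiling so that $X$ is central with probability at least $1-2(D+1)/\sqrt J$.

The tiling divides the unit sphere into finitely many cells $Q$, and $\mathbb R^D\setminus\{0\}$ into boxes $B=\{\theta\in Q,\ r\in I\}$. Fix points $\zeta_Q\in Q$ and $y_B\in B$. The diameter of $B$ is at most $d_B=\sqrt DJ\sigma(1+\sup I)$.

Let $a_B$ be a point of $\mathcal K$ nearest to $y_B$. In the first two classes, put $\xi_B=\theta(a_B)$ and $W_B=W(a_B)$. In the homogeneous class, let $\xi_B$ be a point of $\theta(\mathcal K)$ nearest to $\zeta_Q$, and put $W_B=W(\xi_B)$. These then depend only on $Q$.

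**Encoder.** In the standard class, assign disjoint open latent balls to the boxes. For $y\in B$, record $\Pi_{W_B^\perp}y$ through a diffeomorphism onto the ball of $B$. The code determines $B$ and
$$\tilde y=y-\Pi_{W_B}(y-a_B).$$

In the other classes, choose diffeomorphisms $\iota_Q$ from $\mathbb R^{\ell-1}$ onto disjoint open subsets of a hemisphere of $\mathbb S^{\ell-1}$. Let $u$ be the component of $\theta(y)$ in $(W_B+\mathbb R\xi_B)^\perp\cong\mathbb R^{\ell-1}$, and put $f(y)=r(y)\iota_Q(u)$. This encoder belongs to the required class. The code determines $B$, $r(y)$ and
$$\tilde y=r(y)(\xi_B+u).$$

**Decoder.** Form $y^*=\tilde y-A(a_B)(\tilde y-a_B)$ and take its nearest point in the closed ball of radius $2d_B$ about $y_B$. In the two constrained classes, rescale the result to norm $r(y)$, choosing any direction if it is zero. Decode all other latent points in any Borel, norm-preserving way.

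The ball contains $y$, so taking the nearest point cannot increase the error. Rescaling at most doubles it. The error is therefore always at most $6d_B$.

**Loss.** Fix $x\in\mathcal K$ and let $y=x+\sigma\varepsilon\in B$, with $\varepsilon$ bounded and $\sigma\to0$. Then $a_B-x$ and $\xi_B-\theta(x)$ are $O(\sigma)$. By continuity and compactness, $W_B\to W(x)$ and $A(a_B)\to A(x)$.

In each class, $y-\tilde y$ is a vector of $W_B$ of length $O(\sigma)$, up to an error $O(\sigma^2)$. In the constrained classes this uses $W_B\perp\xi_B$ and $1-\langle\theta(y),\xi_B\rangle=O(\sigma^2)$. Also $x-a_B$ is within $O(\sigma^2)$ of $T_x$. Hence
$$y-y^*=A(a_B)(y-a_B)+(\mathrm{Id}-A(a_B))(y-\tilde y)=\sigma A(x)\varepsilon+o(\sigma).\tag{A.2}$$
To first order, rescaling only removes the radial component of the error. The bound $6d_B$ permits the reverse Fatou lemma, which gives
$$\limsup_{\sigma\to0}\sigma^{-2}\,\mathbb E\|g_\sigma(Y_\sigma)-Y_\sigma\|^2\le\Lambda+36D/J.\tag{A.3}$$

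**Admissibility.** Fix $K$. Suppose that $x\in\mathcal K$ is central, that $K(1+2/\|x\|)<\sqrt J/2$ and that $K\|A(x)\|<J$. The ball of radius $K\sigma$ about $x$ then lies inside one box. By (A.2), the nearest-point step is strictly inactive there for small $\sigma$. Both maps are smooth at the relevant points, and the second derivatives of the round trip are bounded independently of $\sigma$. Thus $\omega_\sigma(x,K)=O(\sigma)$, and for every $\eta>0$,
$$\lim_{J\to\infty}\limsup_{\sigma\to0}\mathbb P(\omega_\sigma(X,K)>\eta)=0.\tag{A.4}$$
Letting $J\to\infty$ sufficiently slowly as $\sigma\to0$ gives an admissible family with limiting loss at most $\Lambda$.

**Continuity in the homogeneous class.** Before this last diagonal choice, discard the boxes whose decoding ball contains the origin. They lie within $O(J\sigma)$ of it, so they contribute $o(\sigma^2)$ under any norm-preserving reconstruction.

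Keep finitely many of the other boxes, including all that meet $\{r\le1/\sigma\}$. Shrink their cells and intervals to compact sets by removing margins thinner than $\sigma/2$. Since $Y_\sigma$ has a density, we can make the further discarded region contribute at most $\sigma^3$ to $\mathbb E\|Y_\sigma\|^2$.

On the retained cells, $e$ takes values in a hemisphere and extends continuously by Tietze's theorem. Retain the decoder on the finitely many disjoint compact latent pieces with $\|u\|\le2$ and radius in a retained interval. On each piece, the decoded direction is continuous and lies in an open hemisphere. Extend it to disjoint neighbourhoods of the pieces and contract it there to one fixed direction, which is used everywhere else. The resulting decoder is continuous, and homogeneous at large radii. Both (A.3) and (A.4) still hold. □

### A.4 TANGENT SPACES ALONG A RAY

*Proof of Lemma 5.* Put $S_x=d\theta_x(T_x)$, so that $T_x+\mathbb Rx=S_x\oplus\mathbb Rx$. Let $\gamma$ be a smooth curve on the unit sphere. We claim that, for almost every $t$,
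$$\dot\gamma(t)\in S_x\quad\text{for all }x\in\mathcal M\text{ with }\theta(x)=\gamma(t).\tag{A.5}$$

Let $\mathcal Z_n$ be the set of pairs $(x,t)$ that violate this and have $\dim S_x=n$. At one such pair, choose a linear map $\pi:\mathbb R^D\to\mathbb R^{n+1}$ that is injective on $S_x+\mathbb R\dot\gamma(t)$. Then $\Phi(x,t)=\pi(\theta(x)-\gamma(t))$ is a submersion nearby. Its zero set is locally a manifold containing $\mathcal Z_n$.

At every nearby point of $\mathcal Z_n$, the map $d\Phi$ is onto while $\dim\pi S_x\le n$. Hence $\pi\dot\gamma(t)\notin\pi S_x$, and every tangent vector of the zero set has zero $t$-component. These points are therefore critical for the function $t$ on the zero set. Sard's theorem and a countable cover prove (A.5).

Apply (A.5) to the images under $\theta$ of coordinate lines in charts of $\mathcal M$. The exceptional sets are projections of $\sigma$-compact sets, so they are measurable. By Fubini's theorem, almost every $x'\in\mathcal M$ satisfies $S_{x'}\subset S_x$ for all $x\in\mathcal M$ on its ray. Any two such points on one ray have equal spaces. Since $X$ has a density, the lemma follows. □

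## B SPARE LATENT COORDINATES

### B.1 A UNIFORMLY RANDOM DISCARDED SUBSPACE

For subspaces $F,W$ of a Euclidean space $V$ with $F\cap W=\{0\}$, let $P_{F,W}$ be the identity on $W$ and zero on $F$ and on $V\ominus(F+W)$. It has the least Frobenius norm among maps that fix $W$ and annihilate $F$. The next calculation is known (Halko et al., 2011; Epperly & Webber, 2026). We include it in the form needed here.

**Lemma B.1.** *Let $\dim F=k\ge1$ and $\dim V=k+q+p$, with $q\ge1$ and $p\ge0$. Let $W\subset V$ be uniformly random of dimension $q$. For a unit vector $\zeta\in V\ominus F$,*
$$\big(\|\Pi_{V\ominus F}P_{F,W}\zeta\|^2,\ \|\Pi_FP_{F,W}\zeta\|^2\big)\overset d=\big(\beta,\ \beta\chi_k^2/\chi_{p+1}^2\big),$$
*where the three variables are independent, $0<\beta\le1$ and $\mathbb E\beta=q/(q+p)$. Consequently $\mathbb E\|P_{F,W}\|_{\mathrm F}^2=\infty$ for $p\le1$, and for $p\ge2$,*
$$\mathbb E\,P_{F,W}^\top P_{F,W}=\frac q{q+p}\Big(1+\frac k{p-1}\Big)\Pi_{V\ominus F}.\tag{B.1}$$

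*Proof.* Realise $W$ as the column space of a standard Gaussian matrix with blocks $G_1$ in $F$ and $G_2$ in $V\ominus F$. The two components of $P_{F,W}\zeta$ are $G_2G_2^+\zeta$ and $G_1G_2^+\zeta$, where $G_2^+$ is the pseudoinverse. Write $G_2=OS^{1/2}$, where $O$ is a uniform orthonormal frame independent of the Wishart matrix $S=G_2^\top G_2$.

Put $a=O^\top\zeta$ and $\beta=\|a\|^2$. Then $\|G_2^+\zeta\|^2=a^\top S^{-1}a$. The ratio $\|a\|^2/(a^\top S^{-1}a)$ is $\chi^2_{p+1}$ and independent of $a$ (Muirhead, 1982, Theorem 3.2.12). Multiplication by $G_1$ contributes an independent $\chi_k^2$. Finally, $\mathbb E[1/\chi_{p+1}^2]$ is $1/(p-1)$ for $p\ge2$ and infinite otherwise. □

For the rest of this appendix, put $k=\ell-m$, $q=D-\ell-s$ and $p=s-j$. The constant in (B.1) is then $\kappa_j$.

### B.2 THE UPPER BOUND IN THEOREM 7

Take $j=0$ for conic models and $j=1$ in general, and assume $s\ge j+2$. Fix $\xi$ as in Lemma 5. Choose $H\supset H_\xi$ of dimension $m+j$, and put $V=H^\perp$. Let $W\subset V$ be uniformly random of dimension $q$.

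For $P_\xi$-almost every $x$ we have $V\subset T_x^\perp\cap\xi^\perp$. Let $F$ be spanned by $k$ leading eigenvectors of $\Sigma(x)$ compressed to $V$. The map $P_{F,W}\Pi_V$ is almost surely feasible in (3.1), so
$$\mathbb E_Wc(x,W)\le\kappa_j\operatorname{tr}(\Pi_{V\ominus F}\Sigma(x)).$$
By Cauchy interlacing, this trace is at most the sum of the eigenvalues of $\Sigma(x)$ on $T_x^\perp$ after the largest $k$. That sum is the standard cost at latent dimension $\ell$.

The law of $W$ depends only on $\xi$. Integrate over $P_\xi$, bound the minimum over $W$ by the mean and apply Theorem 4. □

### B.3 THE LOWER BOUND IN THEOREM 7

Let $H=\mathbb R^{m+j}\subset\mathbb R^D$ and $V=H^\perp$. For a $k$-dimensional $F\subset V$ and $t\ge1$, set
$$\Sigma_F=t\,\Pi_F+\Pi_{V\ominus F}+t^{-1}\Pi_H.$$
For a $q$-dimensional $U\subset V$, define
$$\gamma_t(F,U)=\min\big\{t\|\bar A\Pi_F\|_{\mathrm F}^2+\|\bar A\Pi_{V\ominus F}\|_{\mathrm F}^2:\ \bar A:V\to V,\ \bar A|_U=\mathrm{Id}\big\}.$$
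This is continuous in $(F,U)$. As $t\to\infty$ it increases to $\|P_{F,U}\|_{\mathrm F}^2$, or to infinity if $F\cap U\ne\{0\}$.

Its mean $\Gamma_t$ over uniform $F$ does not depend on $U$. By rotation invariance, Lemma B.1 and monotone convergence, $\Gamma_t\to\kappa_j(D-\ell-j)$ if $p\ge2$, and $\Gamma_t\to\infty$ if $p\in\{0,1\}$. If $p=-1$, then $F$ and $U$ always intersect nontrivially, so again $\Gamma_t\to\infty$.

Fix $t$ and $\eta\in(0,1)$. By uniform continuity, there are finitely many subspaces $F_i$ and positive probabilities $\pi_i$ such that
$$\sum_i\pi_i\gamma_t(F_i,U)\ge(1-\eta)\Gamma_t\quad\text{for every }U.\tag{B.2}$$

Let $\Theta$ be uniform on the unit sphere of $H$ and independent of the radius. For $j=1$, let $\mathcal M$ consist of concentric spheres in $H$, the $i$th having probability $\pi_i$ and covariance $\Sigma_{F_i}$. For $j=0$, let $\mathcal M=H\setminus\{0\}$, with a radial density of finite second moment. Use covariance $\Sigma_{F(\rho)}$ at radius $\rho$, where the smooth path $F(\rho)$ equals $F_i$ with probability at least $(1-\eta)\pi_i$. In both cases, Theorem 4 gives
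$$\mathcal L_{\rm std}(\ell)=D-\ell-j+j/t.$$

All points on the ray through $\xi$ have the same tangent space $T\subset H$, and $\xi^\perp\subset T\oplus V$. Let $W\perp\xi$ have dimension $q$ and finite cost. Then $W\cap T=\{0\}$, so $U=\Pi_VW$ has dimension $q$. If $A$ is feasible in (3.1), then $\bar A=\Pi_VA|_V$ fixes $U$. Hence $c(x,W)\ge\gamma_t(F_i,U)$ wherever the covariance is $\Sigma_{F_i}$.

By (B.2) and Theorem 4,
$$\mathcal L_{\rm hom}(\ell+s)\ge(1-\eta)^2\Gamma_t.$$
Let $\eta\to0$ and $t\to\infty$. □

## C RAYS WITH FEW LOCAL GEOMETRIES

We use two facts about lines. Galicer et al. (2026, Theorem 1) prove that, for unit vectors $n_1,\dots,n_N$ in a real Hilbert space and positive $p_i$ summing to one, some unit $v$ has $\sum_ip_i^2\langle v,n_i\rangle^{-2}\le1$. Given $a_i>0$, the choice $p_i\propto\sqrt{a_i}$ yields
$$\sum_i\frac{a_i}{\langle v,n_i\rangle^2}\le\Big(\sum_i\sqrt{a_i}\Big)^2\le N\sum_ia_i.\tag{C.1}$$
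Second, differentiating the logarithm of $|\sin Na|=2^{N-1}\prod_i|\sin(a+i\pi/N)|$ twice gives
$$\frac1N\sum_{i=1}^N\frac1{\sin^2(a+i\pi/N)}=\frac N{\sin^2Na}\ge N.\tag{C.2}$$

### C.1 THE GENERAL UPPER BOUNDS IN THEOREM 9

Fix $\xi$ and put $V=\xi^\perp$. For $x$ on this ray, let $A_x$ attain the radius-preserving cost $c_x<\infty$ at latent dimension $\ell$. By Appendix A.1, it is a projection onto a subspace of $V$ of dimension $D-\ell$. Thus $F_x=V\cap\ker A_x$ has dimension $k=\ell-1$.

Let $W\subset V$ have dimension $D-\ell-s$ and meet $F_x$ trivially. For $w\in W$ we have $w-A_xw\in F_x$. Hence $P_{F_x,W}A_x$ fixes $W$ and annihilates $T_x$. With $R_x=\Pi_{V\ominus F_x}A_x\Sigma(x)^{1/2}$, it follows that
$$c(x,W)\le\|P_{F_x,W}R_x\|_{\mathrm F}^2,\qquad \|R_x\|_{\mathrm F}^2\le c_x.\tag{C.3}$$
Take $W$ uniformly random. For $s\ge2$, equation (B.1) with $p=s$ and Theorem 4 prove (c).

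Now let $s\in\{0,1\}$. Put $R=R_x/\|R_x\|_{\mathrm F}$ and $Q_x=\|\Pi_{F_x}P_{F_x,W}R\|_{\mathrm F}^2$. The other component of $P_{F_x,W}$ is a contraction, so $c(x,W)\le(1+Q_x)c_x$.

For any matrix $B$ and standard normal $Z$, we have $\mathbb E\|BZ\|^4\le3\|B\|_{\mathrm F}^4$. The Paley–Zygmund inequality gives $\mathbb P(\|BZ\|^2\ge\|B\|_{\mathrm F}^2/2)\ge1/12$. Apply this conditionally on $W$, and then apply Lemma B.1 conditionally on $Z$:
$$\mathbb P(Q_x>t)\le12\,\mathbb P\big(\chi^2_{s+1}\le2\|RZ\|^2\chi_k^2/t\big)\le12\,(2k/t)^{(s+1)/2}.$$
The last step uses $\mathbb P(\chi_{s+1}^2\le a)\le a^{(s+1)/2}$ and Jensen's inequality.

Set $t_N=2k(24N)^{2/(s+1)}$. We may use the same $A_x$ for points of the ray with the same tangent space and covariance, so there are at most $N$ variables $Q_x$. With probability at least $1/2$, none exceeds $t_N$. Conditionally on this event, each has mean at most
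$$2\int_0^{t_N}\min\{1,12(2k/t)^{(s+1)/2}\}\,dt.$$
This is $O(kN)$ for $s=0$ and $O(k(1+\log N))$ for $s=1$, with absolute constants. Averaging over $P_\xi$ and applying Theorem 4 proves the general upper bounds in (a) and (b). □

### C.2 THE EXACT UPPER BOUNDS IN THEOREM 9

Let $s=0$, and index the local geometries on a ray by $i$, with probabilities $\pi_i$ and costs $c_i$. In each case below, a unit vector $v$ determines a subspace $W$ with operator norm $\|P_{F_i,W}\|=|\langle v,n_i\rangle|^{-1}$.

- If $\ell=2$, write $F_i=\mathbb Rn_i$ with $n_i$ a unit vector, and take $W=V\ominus\mathbb Rv$.
- If $\ell=D-1$, let $n_i$ be a unit normal to $F_i$ in $V$, and take $W=\mathbb Rv$.
- If $\ell=m$, then $F_i=T_i\cap V$ lies in $S=H_\xi\cap V$. When $\dim S=m$, let $n_i$ be a unit normal to $F_i$ in $S$, and take $W=\mathbb Rv\oplus H_\xi^\perp$ with $v\in S$.

Apply (C.1) with $a_i=\pi_ic_i$, followed by (C.3) and Theorem 4. In the remaining case, $\ell=m$ and $\dim S=m-1$, every $F_i$ equals $S$. Then $W=H_\xi^\perp$ gives a factor of one. □

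### C.3 THE LOWER BOUNDS IN THEOREM 9

**The case $\ell>m$.** Let $s\in\{0,1\}$. Choose mutually orthogonal subspaces $H,V_0,V_1$ of dimensions $m$, $s+2$ and $\ell-m-1$, and unit vectors $v_1,\dots,v_N\in V_0$. Let $\Sigma_i$ have eigenvalue $t$ on $V_1\oplus\mathbb Rv_i$, eigenvalue $1$ on $V_0\ominus\mathbb Rv_i$ and eigenvalue $1/t$ elsewhere.

On $\mathcal M=H\setminus\{0\}$, take a uniform direction and an independent radius whose density gives equal mass to $N$ separated compact intervals. Use $\Sigma_i$ on the $i$th interval and interpolate elsewhere. This model has multiplicity at most $N$, and $\mathcal L_{\rm rad}(\ell)\to s+1$ as $t\to\infty$.

By dimension counting, any $W$ of dimension $D-\ell-s$ contains a unit vector $w\in H\oplus V_0\oplus V_1$. Put $w'=\Pi_{V_0+V_1}w$, and choose a unit $u\in V_0$ with $\Pi_{V_0}w\in\mathbb Ru$. Every feasible $A$ satisfies $Aw'=w$, so
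$$1\le\|A\Sigma_i^{1/2}\|_{\mathrm F}^2\,\|\Sigma_i^{-1/2}w'\|^2\le\|A\Sigma_i^{1/2}\|_{\mathrm F}^2\,\big(t^{-1}+\sin^2\angle(u,v_i)\big).$$
Minima of increasing continuous functions on a compact space converge to the minimum of their limit. Therefore
$$\liminf_{t\to\infty}\mathcal L_{\rm hom}(\ell+s)\ge\min_u\frac1N\sum_i\frac1{\sin^2\angle(u,v_i)}.$$

For $s=0$, equally spaced lines make this at least $N$ by (C.2). For $s=1$, choose the $v_i$ on $\mathbb S^2$ with covering radius $O(N^{-1/2})$. Comparing areas shows that the $i$th nearest of them to any $u$ lies within $O(\sqrt{i/N})$. The minimum is then at least an absolute constant times $\sum_{i\le N}1/i$. This proves the lower bound in (b).

**The case $\ell=m\ge2$.** Let $H=\mathbb R^{m+1}$, and let $u$ be a stereographic coordinate mapping an open hemisphere $\Omega$ of its unit sphere onto the unit ball of $\mathbb R^m$. Put
$$\psi_i(\xi)=3i+u_1(\xi)\cos\frac{i\pi}N+u_2(\xi)\sin\frac{i\pi}N,\qquad \mathcal M=\bigcup_{i=1}^N\{\exp(\psi_i(\xi))\,\xi:\xi\in\Omega\}.$$
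The sheets are disjoint. Choose $\xi$ and $i$ uniformly and independently.

The unit normal $\nu_i$ to sheet $i$ within $H$ is proportional to $\xi-\nabla\psi_i$. Since $u$ is conformal, the gradients have equal length and span equally spaced lines in a plane. Thus $\phi$ is the same on all sheets above $\xi$, and $\sec\phi$ is bounded. By (C.2), every unit $v\in H\cap\xi^\perp$ satisfies
$$\frac1N\sum_i\langle v,\nu_i\rangle^{-2}\ge N\sec^2\phi.\tag{C.4}$$

Every $W\perp\xi$ of dimension $D-m$ contains such a $v$. A feasible $A$ on sheet $i$ then has $v=Av=\langle v,\nu_i\rangle A\nu_i$. With $\Sigma=\Pi_H+t^{-1}\Pi_{H^\perp}$, this gives $\mathcal L_{\rm hom}(m)\ge N\,\mathbb E\sec^2\phi$.

On a single sheet, take $v$ along $\Pi_{\xi^\perp}\nu_i$ and $W=\mathbb Rv\oplus H^\perp$. This gives $\mathcal L_{\rm rad}(m)\le\mathbb E\sec^2\phi+D/t$. Let $t\to\infty$. □

### C.4 ISOTROPIC NOISE

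*Proof of Proposition 10.* By Appendix A.1, every cost is at least $D-\ell$, with equality if $W\perp T_x$. For $\ell>m$, Lemma 5 allows the choice $W\subset H_\xi^\perp$, which proves the first claim.

Let $\ell=m$. If $\dim H_\xi=m$, then $\phi=0$ and the same choice costs $D-m$. Otherwise, let $\nu_x$ be a unit normal to $T_x$ in $H_\xi$. Its projection onto $S=H_\xi\cap\xi^\perp$ has length $\cos\phi(x)$.

Every $W\perp\xi$ of dimension $D-m$ contains a unit $v\in S$. As above, a feasible $A$ has a singular value at least $|\langle v,\nu_x\rangle|^{-1}$. It has $D-m-1$ further singular values that are at least one. Hence
$$c(x,W)\ge D-m-1+\langle v,\nu_x\rangle^{-2},$$
with equality for $W=\mathbb Rv\oplus H_\xi^\perp$.

Minimising over $v$ at each $x$ gives the formula for $\mathcal L_{\rm rad}(m)$. When this is finite, apply (C.1) in $S$ with $a_i=\pi_i\sec^2\phi_i$ to obtain the bound on $\mathcal L_{\rm hom}(m)$. By (C.4), the $N$ sheets of Appendix C.3 attain equality. □

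## D CONSEQUENCES FOR EXTREME-VALUE ANALYSIS

*Proof of Proposition 11.* In (a), the tangent space and the eigenspaces of the compressed covariance are constant along each ray. The optimal standard subspace can therefore be chosen to depend only on $\xi$. It is orthogonal to $\xi\in T_x$, so Theorem 4 gives equal losses.

For (b), use the conic construction of Appendix B.3 with a Pareto radius. Let $F(\rho)$ be a smooth periodic function of $\log\rho$, with period $\tau$, that rests at $F_i$ for a fraction at least $(1-\eta/2)\pi_i$ of each period.

Given $r(X)>u$, the variable $\log(r(X)/u)$ is exponential with rate $\alpha$. The phase therefore has density at least $\exp(-\alpha\tau)$ relative to the uniform law. For small $\tau$, each $F_i$ has conditional probability at least $(1-\eta)\pi_i$, simultaneously for all $u\ge1$. Appendix B.3 now gives
$$\mathcal L_{\rm hom}(\ell+s)\ge(1-\eta)^2\Gamma_t,\qquad \mathcal L_{\rm rad}(\ell)=D-\ell.$$
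Choose $t$ large and $\eta$ small.

For the last assertion, choose isometries $L_\rho:\mathbb R^\ell\to H\oplus F(\rho)$ depending smoothly on $\rho$, and put
$$f(y)=r(y)\,\theta\big(L_{r(y)}^\top y\big),\qquad h(z)=L_{r(z)}z.$$
Use a fixed direction where $L_{r(y)}^\top y=0$. This pair preserves the radius and is smooth near $\mathcal M$. Its error at $Y_\sigma$ is at most twice, and asymptotically equal to, $\sigma\|\Pi_{V\ominus F(r(Y_\sigma))}\varepsilon\|$. By dominated convergence, its normalised loss tends to $D-\ell$ under each conditional law. □
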